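\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\M}[1]{\mathcal M_{#1}(\mathbb C)}
\newcommand{\U}[1]{\mathcal U(#1)}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized unistochastic matrices of bounded block size}
\author{Claude}
\date{Autonomous unpublished manuscript}

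\begin{document}

\begin{abstract}
A $d\times d$ bistochastic matrix is $s$-unistochastic if its entries are the normalized squared Frobenius norms of the $s\times s$ blocks of a unitary matrix. We find the threshold at which the block size $s$ can be chosen independently of $d$. Shrink the Birkhoff polytope by a factor $\lambda$ towards the van der Waerden matrix. If $\lambda<1/4$, every matrix of the shrunken polytope, in every dimension, is exactly $s$-unistochastic for all $s\ge s_0(\lambda)$. If $\lambda>1/4$, some of these matrices need a block size growing at least as a power of $d$. The case $\lambda=1/4$ is left open. The positive result follows from a dilation theorem for strict contractions, which we prove by a random form of convex integration. We also deduce that a bistochastic matrix with smallest entry $m>0$ is $s$-unistochastic for all $s\ge C/m$, where $C$ is an absolute constant.
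\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A real $d\times d$ matrix is \emph{bistochastic} if its entries are non-negative and each of its lines (rows and columns) sums to one. These matrices form the Birkhoff polytope $\mathsf B_d$. Its centre is the van der Waerden matrix $J/d$, where $J$ is the all-ones matrix. A bistochastic matrix is \emph{unistochastic} if its entries are the squared moduli of the entries of a unitary matrix, that is, if it is the transition matrix of a closed quantum system. For $d\ge3$ the unistochastic matrices form a non-convex proper subset of $\mathsf B_d$, and for $d=4$ this subset does not even contain a neighbourhood of $J/d$ \cite{BEKTZ}.

More transition matrices become available when the system is coupled to a maximally mixed ancilla of dimension $s$. View $X\in\M{ds}$ as a $d\times d$ array of $s\times s$ blocks $X_{ij}$, and put
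$$\phi(X):=\big(\tfrac1s\|X_{ij}\|_F^2\big)_{i,j=1}^d,\qquad \mathsf U_{d,s}:=\phi(\U{ds})\subseteq\mathsf B_d .$$
The elements of $\mathsf U_{d,s}$ are the \emph{generalized unistochastic}, or \emph{$s$-unistochastic}, matrices. They appear in \cite{SAPZ} and were studied systematically by Nechita, Ouyang and Szczepanek \cite{NOS}, who showed that
\begin{equation}\label{eq:convex}
\tfrac{s}{s+t}\mathsf U_{d,s}+\tfrac t{s+t}\mathsf U_{d,t}\subseteq\mathsf U_{d,s+t}
\end{equation}
and deduced that $\bigcup_s\mathsf U_{d,s}$ is dense in $\mathsf B_d$. They also found, for $d\geq3$, edges of $\mathsf B_d$ that meet $\mathsf U_{d,s}$ in only $s+1$ points, so no block size gives the whole polytope.

This leaves the question of how large the ancilla has to be. The density theorem is proved with permutation matrices, and these need $s\ge d$ to produce any matrix with positive entries. A count of parameters ($s^2d^2$ against $(d-1)^2$) would allow $s$ to stay bounded. We ask which part of the Birkhoff polytope is covered by a single block size in all dimensions at once. For $A\in\mathsf B_d$ and $\lambda\in[0,1]$, write
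$$A_\lambda:=\lambda A+(1-\lambda)J/d .$$
For fixed $\lambda$, these are precisely the bistochastic matrices whose entries are all at least $(1-\lambda)/d$.

Our main result is that there is a threshold at $\lambda=1/4$. In Theorem \ref{thm:main} we prove that for every $\lambda<1/4$ there is a number $s_0(\lambda)$ such that
\begin{equation}\label{eq:main}
\forall d\ge2\quad\forall s\ge s_0(\lambda)\qquad \lambda\,\mathsf B_d+(1-\lambda)J/d\ \subseteq\ \mathsf U_{d,s}.
\end{equation}
In Theorem \ref{thm:lower} we prove that for every $\lambda>1/4$ there is $\alpha>0$ such that, for all large $d$,
$$\exists A\in\mathsf B_d\quad\forall s\le d^{\alpha}\qquad A_\lambda\notin\mathsf U_{d,s}.$$
Corollary \ref{cor:min} shows that a block size of order $d/(1-\lambda)$ always suffices when $\lambda<1$. In the worst case over $A$, an exact realization of $A_\lambda$ thus takes $O(1)$ ancilla qubits for fixed $\lambda<1/4$, and $\Theta(\log d)$ qubits for fixed $\lambda\in(1/4,1)$. We do not settle the case $\lambda=1/4$.

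The inclusion \eqref{eq:main} comes from a dilation theorem, Theorem \ref{thm:dilation}. For every $\rho<1$ there is $s_1(\rho)$ such that, for all $d$, $A\in\mathsf B_d$ and $M\in\M d$,
$$\phi(M)=\lambda A\ \text{ and }\ \|M\|\le\rho\quad\Longrightarrow\quad A_\lambda\in\mathsf U_{d,s}\ \text{ for all } s\ge s_1(\rho).$$
The square roots of the entries of $A$ can always be signed so that the resulting matrix has norm at most $2$, which explains the value $1/4$. This signing theorem is due to Mukherjee \cite{Muk}. It rests on the interlacing method of Marcus, Spielman and Srivastava \cite{MSS} and refines a theorem of Lust-Piquard \cite{LP}.

Let us compare \eqref{eq:main} with earlier work. For prime $d$, the Fourier matrix has zero defect, and the inverse function theorem gives a unistochastic neighbourhood of $J/d$ \cite{TZ}; that argument does not control the size of the neighbourhood as $d$ grows. Scharlau and M\"uller \cite{SM} proved that an ancilla of dimension $d$ realizes every single state transition allowed by majorization, and asked which classical maps can be realized with such an ancilla. Kotowski and Kotowski \cite{KK} simulate unital channels with small ancillas, but they allow classical randomness and postselection, neither of which is available here. We know of no earlier result that gives \eqref{eq:main} for any fixed $\lambda>0$.

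The difficulty is to meet $d^2$ norm constraints and the unitarity constraint exactly, with constants that do not depend on $d$. We start from a matrix that falls short of all the constraints by about $\epsilon$. We then add a random perturbation of size $\sqrt\epsilon$, whose first-order effect is negligible and whose second-order effect halves the deficit. This scheme is modelled on Nash's construction of $C^1$ isometric embeddings \cite{Nash}. At each step the unusually large blocks of the perturbation are truncated, an idea taken from de Leeuw, Kahane and Katznelson \cite{dLKK}.

Section \ref{sec:gauss} collects notation and Gaussian estimates. The iteration is carried out in Section \ref{sec:exact}, and the pieces of its starting point are built in Section \ref{sec:start}. In Section \ref{sec:main} we prove the dilation theorem and its consequences. Section \ref{sec:lower} contains the lower bound.

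\section{Random block matrices}\label{sec:gauss}

Throughout, $d\ge2$ and $n=ds$. We write $\|\cdot\|$ for the operator norm, $\tr$ for the normalized trace, and $P_i\in\M n$ for the projection onto the $i$-th group of $s$ coordinates. We regard $\M n$ as a real Euclidean space with the Frobenius norm. On blocks $x,y\in\M s$ we use the rescaled scalar product
$$\langle x,y\rangle:=\tfrac ds\Re\Tr(x^*y),\qquad |x|:=\langle x,x\rangle^{1/2},$$
and we set $|X|_\infty:=\max_{i,j}|X_{ij}|$. Thus $|X_{ij}|^2=d\,\phi(X)_{ij}$ and $\|X\|_F^2=\frac sd\sum_{i,j}|X_{ij}|^2$. Applied to a number, $|\cdot|$ has its usual meaning. Direct sums of block matrices, and tensor products with an identity matrix, are taken block by block. For a real $d\times d$ matrix $c$ we put
$$c\circ X:=(c_{ij}X_{ij})_{i,j},\qquad [c]_p:=\max_{\text{lines }L}\Big(\frac1d\sum_{(i,j)\in L}|c_{ij}|^p\Big)^{1/p}.$$
The letter $C$ denotes constants that may change from line to line. In this section they are absolute.

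\begin{definition}
A matrix $X\in\M n$ is \emph{$\delta$-spread} if $0<\|X_{ij}\|\le\delta\|X_{ij}\|_F$ for all $i,j$. Given such an $X$, we call the matrices $c\circ X$ \emph{radial}, and we write $\rad$ for the orthogonal projection onto them:
$$(\rad Y)_{ij}=\langle X_{ij},Y_{ij}\rangle\,X_{ij}/|X_{ij}|^2 .$$
\end{definition}

Note that a $\delta$-spread matrix has $s\ge\delta^{-2}$. Let $g,g'$ be independent standard Gaussian vectors of the same finite dimension. We use three known facts.

\begin{itemize}
\item[(G1)] (Maurey--Pisier \cite[Theorem 2.2]{Pis}.) If $\Psi$ is a Lipschitz map into a finite-dimensional space and $F$ is convex, then $\E F(\Psi(g)-\E\Psi(g))\le\E F(\frac\pi2D\Psi(g)g')$.
\item[(G2)] If $\Gamma,\Gamma'$ are centred Gaussian vectors and the covariance of $\Gamma$ is at most that of $\Gamma'$, then $\E F(\Gamma)\le\E F(\Gamma')$ for convex $F$. This follows from Jensen's inequality.
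\item[(G3)] (Lata\l a \cite{Lat}.) A matrix with independent centred entries $y_{ab}$ has expected norm at most
$$C\Big[\max_a\Big(\sum_b\E|y_{ab}|^2\Big)^{1/2}+\max_b\Big(\sum_a\E|y_{ab}|^2\Big)^{1/2}+\Big(\sum_{a,b}\E|y_{ab}|^4\Big)^{1/4}\Big].$$
\end{itemize}

\begin{lemma}\label{lem:gauss}
Let $\Gamma\in\M n$ be a centred Gaussian matrix with covariance at most $\mathrm{Id}/n$, and let $\sigma$ be a real $d\times d$ matrix. Then
$$\E\|\Gamma\|^4\le C,\qquad \E|\Gamma_{ij}|^4\le C,\qquad \E\|\sigma\circ\Gamma\|\le C[\sigma]_4 .$$
If $X$ is $\delta$-spread, then also $\E\|\rad\Gamma\|\le C\delta$.
\end{lemma}

\begin{proof}
By (G2) we may assume that the covariance equals $\mathrm{Id}/n$. The first two bounds are then standard, and the third is (G3). For the last one, note that
$$(\rad\Gamma)_{ij}=n^{-1/2}\gamma_{ij}X_{ij}/\|X_{ij}\|_F$$
with independent standard Gaussians $\gamma_{ij}$. For unit vectors $x,y\in\mathbb C^n$, the variance of $\Re\,x^*(\rad\Gamma)y$ is therefore at most $\frac{\delta^2}n\sum_{i,j}\|P_ix\|^2\|P_jy\|^2=\delta^2/n$. The norm is at most twice the maximum of these variables as $x,y$ run over a $\frac14$-net of the sphere, and there is such a net with at most $9^{2n}$ points.
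\end{proof}

\begin{definition}
Let $Y=\Psi(g)\in\M n$, where $\Psi$ is Lipschitz and of class $C^1$. We say that $Y$ has \emph{slope} at most $\Lambda=\Lambda(g)$ if $\|D\Psi(g)v\|_F\le\Lambda\|v\|/\sqrt n$ for all $g$ and $v$.
\end{definition}

\begin{lemma}\label{lem:slope}
Suppose that $Y$ has slope at most $\Lambda$.
\begin{enumerate}
\item[(a)] We have $\E|Y_{ij}-\E Y_{ij}|^4\le C\,\E\Lambda^4$.
\item[(b)] If $Y$ takes radial values with respect to a $\delta$-spread matrix, then $\E\|Y-\E Y\|\le C\delta\,\E\Lambda$.
\item[(c)] If $\Lambda$ is constant and $v_{ij}:=|Y_{ij}|-\E|Y_{ij}|$, then $\E v_{ij}^2\le(\Lambda/s)^2$ and $\E[v]_{20}^{20}\le C(\Lambda/s)^{20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $g$, the matrix $D\Psi(g)g'$ is Gaussian with covariance at most $\Lambda^2\mathrm{Id}/n$. So (a) and (b) follow from (G1) and Lemma \ref{lem:gauss}.

For (c), the map $g\mapsto(|Y_{ij}|)_{i,j}\in\mathbb R^{d\times d}$ is Lipschitz with constant $\sqrt{d/s}\,\Lambda/\sqrt n=\Lambda/s$. The first bound is the Gaussian Poincar\'e inequality. By (G1) and (G2), the second reduces to $\E[\gamma]_{20}^{20}\le C$ for a matrix $\gamma$ of independent standard Gaussians. Now $[\gamma]_{20}^{20}$ is the maximum of $2d$ averages, which have the same bounded mean and variance at most $C/d$. Its expectation exceeds that mean by at most $(2d\cdot C/d)^{1/2}$.
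\end{proof}

The next lemma says that, after centring, cutting down the large blocks costs little in operator norm. Given $\mu\geq0$ and $a>0$, fix a concave non-decreasing $C^1$ function $f$ on $[0,\infty)$ with $f(x)=x$ on $[0,\mu+a]$ and $f\le\mu+2a$. Let $\chi(Y)$ be obtained from $Y$ by replacing each non-zero block $y$ with $f(|y|)y/|y|$. Then $|\chi(Y)|_\infty\le\mu+2a$.

\begin{lemma}\label{lem:trunc}
Suppose that $Y$ has slope at most a constant $\Lambda$ and that $\E|Y_{ij}|\le\mu$ for all $i,j$. Then $\chi(Y)$ has slope at most $\Lambda$, and $T:=Y-\chi(Y)$ satisfies
$$\E|T_{ij}|^2\le(\Lambda/s)^2,\qquad \E\|T-\E T\|\le C\Lambda\Big(\frac{\Lambda}{sa}\Big)^5 .$$
\end{lemma}

\begin{proof}
On a block $y$, the derivative of $\chi$ is symmetric, with eigenvalues $f'(|y|)$ and $f(|y|)/|y|$ in $[0,1]$. Hence both $\chi(Y)$ and $T$ have slope at most $\Lambda$. With $v$ as in Lemma \ref{lem:slope}(c) we have $|T_{ij}|\le|v_{ij}|$, which gives the first bound.

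Let $\sigma_{ij}$ be the indicator of the event $|Y_{ij}|>\mu+a$. Then $DT(g)g'=\sigma\circ(DT(g)g')$ and $\sigma_{ij}\le|v_{ij}/a|^5$. Use (G1), and then Lemma \ref{lem:gauss} conditionally on $g$:
$$\E\|T-\E T\|\le C\Lambda\,\E[\sigma]_4\le C\Lambda a^{-5}\,\E[v]_{20}^5 .$$
Lemma \ref{lem:slope}(c) completes the proof.
\end{proof}

\section{From subsolutions to unitary matrices}\label{sec:exact}

In this section we fix $\beta\in(0,1]$ and a matrix $B\in\mathsf B_d$ with $b_{ij}:=dB_{ij}\ge\beta$ for all $i,j$. We put $\theta:=\beta/200$. Our aim is to solve the equations $XX^*=I$ and $|X_{ij}|^2=b_{ij}$.

Let $\Z$ be the space of real $d\times d$ matrices with zero line sums. For $c\in\Z$, consider the Hermitian matrix
$$\D_X(c):=\ii\big(X(c\circ X)^*-(c\circ X)X^*\big).$$
It describes how the block norms respond to an infinitesimal rotation: for Hermitian $K$,
\begin{equation}\label{eq:dual}
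\Tr\big(K\D_X(c)\big)=\frac{2s}d\sum_{i,j}c_{ij}\langle X_{ij},(\ii KX)_{ij}\rangle .
\end{equation}

\begin{definition}
Let $\epsilon>0$. A matrix $X\in\M n$ is an \emph{$\epsilon$-subsolution} for $B$ if
$$\|(1-\epsilon)I-XX^*\|\le\theta\epsilon\qquad\text{and}\qquad \big|b_{ij}-\epsilon-|X_{ij}|^2\big|\le\theta\epsilon\quad\text{for all } i,j.$$
It is \emph{$\kappa$-transversal} if $\|\D_X(c)\|_F\ge\kappa\|c\circ X\|_F$ for all $c\in\Z$.
\end{definition}

Transversality is a quantitative block version of the zero defect condition of \cite{TZ}. The following lemma is one step of the iteration.

\begin{lemma}\label{lem:step}
For all $\beta,\kappa\in(0,1]$ there are $\delta,\epsilon_0,C_0>0$, depending only on $\beta$ and $\kappa$, with the following property. If $X\in\M n$ is a $\kappa$-transversal, $\delta$-spread $\epsilon$-subsolution with $\epsilon\le\epsilon_0$, then there is an $(\epsilon/2)$-subsolution $X'\in\M n$ such that
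$$\|X'-X\|+|X'-X|_\infty\le C_0\,\epsilon^{3/8}.$$
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\beta$ and $\kappa$. The numbers $\delta$ and $\epsilon_0$ are small and will be fixed at the end. Put $\tau:=\sqrt{\epsilon/2}$ and write
$$R:=I-XX^*=\tau^2(2I+h),\qquad b_{ij}-|X_{ij}|^2=\tau^2(2+e_{ij}),$$
so that $\|h\|\le2\theta$ and $|e_{ij}|\le2\theta$. We have $\|X\|\le1$, $\|R\|\le3\tau^2$ and $|X_{ij}|^2\ge\beta/2$.

\smallskip
\emph{Step 1: a Gaussian matrix that matches the deficits.} Write $X=(I-R)^{1/2}V$ with $V$ unitary, so that $\|X-V\|\le3\tau^2$ and $I-X^*X=V^*RV$. Put $Q_j:=VP_jV^*$ and $\Phi:=\phi(V)\in\mathsf B_d$. Then $\tr(P_iQ_j)=\Phi_{ij}/d$.

Since $B$ is bistochastic, the average of $b_{ij}-|X_{ij}|^2$ is $d\tr(P_iR)$ over row $i$ and $d\tr(Q_jR)$ over column $j$. Consequently, the matrix
$$e^0_{ij}:=e_{ij}-d\tr(P_ih)-d\tr(Q_jh)+\tr h$$
lies in $\Z$, and its entries are at most $8\theta$ in absolute value.

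Each row of $\Phi$ is within $\ell_1$-distance $2\|X-V\|+3\tau^2\le9\tau^2$ of the same row of $B$. For small $\tau$, the rows of $\Phi-\beta J/d$ therefore have $\ell_1$-norm at most $1-\beta/2$. The map
$$w\longmapsto\Phi w^\top\Phi=(\Phi-\beta J/d)\,w^\top\Phi$$
preserves $\Z$ and has norm at most $1-\beta/2$ there, for the entrywise maximum norm. So there is $w\in\Z$ with
$$w+\Phi w^\top\Phi=e^0,\qquad \max_{i,j}|w_{ij}|\le16\theta/\beta .$$

On Hermitian matrices, define the self-adjoint operator
$$\Sigma(K):=(1-\tr h)K+hK+Kh+\sum_{k,l}w_{kl}(P_kKQ_l+Q_lKP_k).$$
It differs from the identity by at most $6\theta+32\theta/\beta<1$ in norm, so $0\le\Sigma\le2\,\mathrm{Id}$. Let $H_0$ be a centred Gaussian Hermitian matrix with covariance $\Sigma/n$. A term $K\mapsto xKy$ of $\Sigma$ contributes $\tr(yK)\,x$ to $\E[H_0KH_0]$. Thus
$$\E[H_0KH_0]=\tr(K)\big((1-\tr h)I+h\big)+\tr(hK)I+\sum_{k,l}w_{kl}\big(\tr(Q_lK)P_k+\tr(P_kK)Q_l\big).$$
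Take $K=I$ and $K=Q_j$, and use $|(H_0V)_{ij}|^2=d^2\tr(P_iH_0Q_jH_0)$. This gives
\begin{equation}\label{eq:H0}
\E H_0^2=I+h,\qquad \E|(H_0V)_{ij}|^2=1+e_{ij}.
\end{equation}

\smallskip
\emph{Step 2: removing the first-order effect.} Let $\Pi$ be the orthogonal projection onto $\D_X(\Z)$, and put $H_1:=\Pi H_0$ and $H:=H_0-H_1$. We claim that $H_1$ is small. Set
$$\hat X_{kl}:=P_kXP_l/\|X_{kl}\|_F,\qquad D_{kl}:=\ii\big(X\hat X_{kl}^*-\hat X_{kl}X^*\big),$$
so that $\D_X(c)=\sum_{k,l}c_{kl}\|X_{kl}\|_FD_{kl}$. By Cauchy--Schwarz and transversality,
$$\|\Pi K\|_F^2\le\kappa^{-2}\sum_{k,l}\big(\Tr KD_{kl}\big)^2$$
for Hermitian $K$. The covariance of $H_1$ is at most $2\Pi/n$, hence at most that of $\kappa^{-1}\sqrt{2/n}\sum_{k,l}\gamma_{kl}D_{kl}$ with independent standard Gaussians $\gamma_{kl}$. For a unit vector $x$, (G2) now gives
$$\E\|P_iH_1x\|^2\le\frac{4}{n\kappa^2}\Big(\sum_{k,l}\delta^2\|X_{il}\|^2\|P_kx\|^2+\sum_l\delta^2\|P_lX^*x\|^2\Big)\le\frac{4\delta^2(s+1)}{n\kappa^2}\le\frac{C\delta^2}d .$$
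It follows that $\|\E H_1^2\|\le C\delta^2$ and $\E|(H_1X)_{ij}|^2\le C\delta^2$. By Lemma \ref{lem:gauss} we also have $\E|(H_0(X-V))_{ij}|^2\le C\tau^4$. With the triangle inequality in $L^2$, \eqref{eq:H0} yields
\begin{equation}\label{eq:H}
\|\E H^2-(I+h)\|\le C\delta,\qquad \big|\E|(HX)_{ij}|^2-(1+e_{ij})\big|\le C(\delta+\tau^2).
\end{equation}

Next, let $K$ be any Hermitian matrix orthogonal to $\D_X(\Z)$. By \eqref{eq:dual}, the array $\langle X_{ij},(\ii KX)_{ij}\rangle$ is a function of $i$ plus a function of $j$. Its column sums $\frac ds\Re\Tr(\ii P_jX^*KX)$ vanish, so it depends on $i$ alone; call its value $a_i$. Averaging over row $i$, we obtain
$$a_i=\tfrac1s\Re\Tr(\ii P_iKXX^*)=-\tfrac1s\Re\Tr(\ii P_iKR),\qquad |a_i|\le s^{-1/2}\|R\|\,\|P_iK\|_F .$$
Therefore
\begin{equation}\label{eq:tangent}
\|\rad(\ii KX)\|_F^2=\frac sd\sum_{i,j}\frac{a_i^2}{|X_{ij}|^2}\le C\tau^4\|K\|_F^2 .
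\end{equation}

\smallskip
\emph{Step 3: rotation and truncation.} Realize $H$ as a linear function of $g$ with slope at most $\sqrt2$ and values orthogonal to $\D_X(\Z)$. By Lemma \ref{lem:gauss}, $\E\|H\|^4\le C$. Define the centred random matrices
$$Y:=\tau^{-1}\big(e^{\ii\tau H}-\E e^{\ii\tau H}\big)X,\qquad Y':=Y-\rad Y .$$
The derivative of $H\mapsto\tau^{-1}e^{\ii\tau H}$ in direction $K$ is $\ii\int_0^1e^{\ii u\tau H}Ke^{\ii(1-u)\tau H}\,du$. Hence $Y$ and $Y'$ have slope at most $\sqrt2$, and $Y-\ii HX$ has slope at most $\sqrt2\,\tau\|H\|$. By \eqref{eq:tangent}, both $\rad Y$ and $Y'-\ii HX$ have slope at most $C\tau(1+\|H\|)$. Parts (b) and (a) of Lemma \ref{lem:slope} give
$$\E\|Y-Y'\|\le C\delta\tau,\qquad \E|(Y'-\ii HX)_{ij}|^2\le C\tau^2 .$$

Apply Lemma \ref{lem:trunc} to $Y'$, with $\mu:=\max_{i,j}\E|Y'_{ij}|\le C$ and $a:=\tau^{-1/4}$, and put
$$Z:=\chi(Y')-\E\chi(Y')=Y'-(T-\E T).$$
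Then $Z$ has slope at most $\sqrt2$ and $|Z|_\infty\le C\tau^{-1/4}$. Also $\langle X_{ij},Z_{ij}\rangle=0$, because $\chi$ only rescales blocks. Using \eqref{eq:H} and $1/s\le\delta^2$, we get
\begin{equation}\label{eq:Z}
\E\|Z-Y\|\le C\tau(\delta+\tau^{1/4}),\qquad \big|\E|Z_{ij}|^2-(1+e_{ij})\big|\le C(\delta+\tau).
\end{equation}

\smallskip
\emph{Step 4: cancelling the fluctuations of the block norms.} Put
$$\xi_{ij}:=|Z_{ij}|^2-\E|Z_{ij}|^2,\qquad S_{ij}:=-\frac{\xi_{ij}}{2|X_{ij}|^2}\,X_{ij}.$$
The matrix $S$ is a centred Lipschitz function of $g$. The $(i,j)$ block of $DS(g)g'$ is
$$-\langle Z_{ij},(DZ(g)g')_{ij}\rangle\,X_{ij}/|X_{ij}|^2 .$$
So $DS(g)g'=\sigma\circ\Gamma$, where $\sigma_{ij}:=|Z_{ij}|$ and, given $g$, the matrix $\Gamma$ is a radial centred Gaussian with covariance at most $C\,\mathrm{Id}/n$. Write $\sigma=\E\sigma+v$. The entries of $\E\sigma$ are bounded, so $(\E\sigma)\circ\Gamma$ is again radial with covariance at most $C\,\mathrm{Id}/n$. By (G1), Lemma \ref{lem:gauss} and Lemma \ref{lem:slope}(c),
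\begin{equation}\label{eq:S}
\E\|S\|\le C\delta+C\,\E[v]_4\le C\delta+C/s\le C\delta .
\end{equation}

\smallskip
\emph{Step 5: the new subsolution.} Let $X':=X+\tau Z+\tau^2S$. We have $|\xi_{ij}|\le C\tau^{-1/2}$ and $Z_{ij}\perp X_{ij}$. For every outcome, then, $|X'-X|_\infty\le C\tau^{3/4}$ and
\begin{equation}\label{eq:new1}
|X'_{ij}|^2=|X_{ij}|^2+\tau^2\,\E|Z_{ij}|^2+\frac{\tau^4\xi_{ij}^2}{4|X_{ij}|^2}=b_{ij}-\tau^2+O\big(\tau^2(\delta+\tau)\big).
\end{equation}
By \eqref{eq:Z}, \eqref{eq:S} and Markov's inequality, we can fix an outcome for which
$$\|H\|\le C,\qquad \|X'-(X+\tau Y)\|\le C\tau^2(\delta+\tau^{1/4}).$$
Now $X+\tau Y=(e^{\ii\tau H}+\Delta)X$, where $\Delta:=I-\E\cos(\tau H)=\frac{\tau^2}2\E H^2+O(\tau^4)$ in operator norm. Hence $\|X'-X\|\le C\tau$, and
$$(X+\tau Y)(X+\tau Y)^*=(e^{\ii\tau H}+\Delta)(I-R)(e^{-\ii\tau H}+\Delta)=I-R+\tau^2\,\E H^2+O(\tau^3).$$
Together with \eqref{eq:H}, this gives
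\begin{equation}\label{eq:new2}
\|X'X'^*-(1-\tau^2)I\|\le C\tau^2(\delta+\tau^{1/4}).
\end{equation}
Choose $\delta$ and $\epsilon_0$ so small that the errors in \eqref{eq:new1} and \eqref{eq:new2} are at most $\theta\tau^2$. Then $X'$ is a $\tau^2$-subsolution, as required.
\end{proof}

\begin{proposition}\label{prop:exact}
For all $\beta,\kappa\in(0,1]$ there are $\epsilon_1>0$ and $r_0$, depending only on $\beta$ and $\kappa$, such that the following holds. If $B$ has a $\kappa$-transversal $\epsilon$-subsolution $X\in\M{dq}$ with $\epsilon\le\epsilon_1$, then $B\in\mathsf U_{d,qr}$ for every $r\ge r_0$.
\end{proposition}

\begin{proof}
Take $\delta,\epsilon_0,C_0$ from Lemma \ref{lem:step} for the pair $(\beta,\kappa/2)$, and let $r\ge r_0:=4/\delta^2$. Then $X^{(0)}:=X\otimes I_r$ is a $\kappa$-transversal, $(\delta/2)$-spread $\epsilon$-subsolution. We may assume that $|X^{(0)}_{ij}|^2\ge\beta/2$.

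Both properties are stable. Suppose that $\|X'\|\le1$ and $\|X'-X^{(0)}\|+|X'-X^{(0)}|_\infty\le\eta\sqrt{\beta/2}$. Then $\|X'_{ij}-X^{(0)}_{ij}\|_F\le\eta\|X^{(0)}_{ij}\|_F$ for all $i,j$, and so
$$\|\D_{X'}(c)-\D_{X^{(0)}}(c)\|_F\le4\eta\,\|c\circ X^{(0)}\|_F .$$
Thus $X'$ is $\frac{\kappa-4\eta}{1+\eta}$-transversal and $\frac{\delta/2+\eta}{1-\eta}$-spread. Fix $\eta>0$ so small that every such $X'$ is $(\kappa/2)$-transversal and $\delta$-spread.

Choose $\epsilon_1\le\epsilon_0$ with $C_0\sum_{k\ge0}(2^{-k}\epsilon_1)^{3/8}\le\eta\sqrt{\beta/2}$. Then Lemma \ref{lem:step} can be applied indefinitely, and it produces a convergent sequence of $2^{-k}\epsilon$-subsolutions in $\M{dqr}$. The limit $U$ satisfies $UU^*=I$ and $\phi(U)=B$.
\end{proof}

\section{Construction of subsolutions}\label{sec:start}

Our subsolution will be a direct sum of two parts. The first is flat and supplies transversality, and the second carries the matrix $A$. We begin with the signing theorem of \cite{Muk}, whose short proof we include.

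\begin{lemma}\label{lem:sign}
If $A$ is a non-negative $d\times d$ matrix with line sums at most $\nu$, then there is a real matrix $M$ with $M_{ij}^2=A_{ij}$ and $\|M\|\le2\sqrt\nu$.
\end{lemma}

\begin{proof}
We may take $\nu=1$. Regard $A$ as a system of edge weights $a_{uv}$ on a bipartite graph with $2d$ vertices. Let $K$ be the symmetric matrix with entries $\pm\sqrt{a_{uv}}$, where the signs of the edges are independent and uniform. For large $z$, the matrix $zI+K$ is the sum of the independent matrices $\sqrt{a_{uv}}(e_u\pm e_v)(e_u\pm e_v)^\top$ and of fixed positive multiples of the matrices $e_ue_u^\top$.

By \cite[Theorems 3.4 and 4.5]{MSS}, a sum of independent, finitely supported, positive rank-one random matrices has an outcome whose largest eigenvalue is at most the largest root of the expected characteristic polynomial. The expected characteristic polynomial of $K$ is the matching polynomial of the whole vertex set. On vertex sets $\mathcal W$, the matching polynomial is determined by $p_\emptyset=1$ and
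$$p_{\mathcal W}(x)=x\,p_{\mathcal W\setminus\{v\}}(x)-\sum_{u\in\mathcal W\setminus\{v\}}a_{uv}\,p_{\mathcal W\setminus\{u,v\}}(x)\qquad(v\in\mathcal W).$$
As in \cite{HL}, induction gives $p_{\mathcal W}(x)\ge p_{\mathcal W\setminus\{v\}}(x)>0$ for $x\ge2$. So some outcome of $K$ has all its eigenvalues below $2$. The spectrum of $K$ is symmetric, and we take for $M$ its off-diagonal block.
\end{proof}

\subsection{Flat transversal unitaries}

\begin{lemma}\label{lem:fourier}
There are absolute constants $m_0$ and $\kappa_0>0$ such that for all $d\ge2$ and $q\ge m_0$ there is a $\kappa_0$-transversal $F\in\U{dq}$ with $\phi(F)=J/d$.
\end{lemma}

\begin{proof}
Index rows and columns by $\mathbb Z_d$, and let $\omega:=e^{2\pi\ii/d}$. For permutations $\pi_1,\dots,\pi_q$ of $\mathbb Z_d$, let $F:=F_1\oplus\dots\oplus F_q$, where $(F_a)_{\pi_a(x),j}:=\omega^{xj}/\sqrt d$. Given $c\in\Z$, put $f_\xi(i):=\frac1d\sum_jc_{ij}\omega^{\xi j}$. Then $f_0=0$, each $f_\xi$ has sum zero, and $\|c\circ F\|_F^2=q\sum_\xi\|f_\xi\|^2$. The $(\pi_a(x),\pi_a(y))$ entry of $(c\circ F_a)F_a^*$ is $f_{x-y}(\pi_a(x))$, and that of its adjoint is $f_{x-y}(\pi_a(y))$. Hence
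$$\|\D_F(c)\|_F^2=\sum_{\xi\ne0}\sum_{a=1}^q\sum_{y\in\mathbb Z_d}\big|f_\xi(\pi_a(y+\xi))-f_\xi(\pi_a(y))\big|^2 .$$
It suffices to find a list of boundedly many permutations such that, for every $\xi\neq0$, the multigraph with edges $\{\pi_a(y),\pi_a(y+\xi)\}$ has spectral gap at least an absolute constant. For larger $q$ we then repeat the list cyclically. For $d$ below any fixed bound the list of all permutations works, so we may assume that $d$ is large.

Let $\mathsf h(\alpha):=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and fix $\gamma\in(0,1)$ with $\mathsf h(\gamma\alpha)\le\mathsf h(\alpha)/16$ for all $\alpha\le1/2$. Fix $\xi\ne0$ and $1\le k\le d/2$, and put $E:=d\,\mathsf h(k/d)\ge\max(\log d,k\log2)$. Call a $k$-set $S\subseteq\mathbb Z_d$ \emph{bad} if at most $\gamma k$ points $x\in S$ have $x+\xi\notin S$.

A set is determined by three pieces of data: the points where the shift by $\xi$ leaves it, the equally many points where the shift enters it, and the cycles of the shift contained in it. There are at most $d/2$ cycles, all of the same length, and a $k$-set contains at most a fraction $k/d$ of them. So the number of bad sets is at most $e^{2d\,\mathsf h(\gamma k/d)}e^{E/2}\le e^{5E/8}$. For large $d$,
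$$e^E\ge\binom dk\ge \frac{e^E}{\sqrt{8k}}\ge e^{7E/8},$$
so a uniformly random $k$-set is bad with probability at most $e^{-E/4}$.

Take $16$ independent uniform permutations. The probability that some $k$-set $S$ has all $16$ preimages $\pi_a^{-1}(S)$ bad is at most $e^Ee^{-4E}\le d^{-3}$. There are fewer than $d^2$ pairs $(\xi,k)$, so for some choice of permutations this never happens. In each of our $32$-regular multigraphs, every non-empty set of $k\le d/2$ vertices is then left by more than $\gamma k$ edges. Cheeger's inequality gives a spectral gap of at least $\gamma^2/64$.
\end{proof}

\subsection{Approximate dilations}

We now turn a strict contraction into an almost unitary matrix by adding a matrix whose blocks all have the same norm. We use the M\"obius transformation from Harris's proof of the Russo--Dye theorem \cite{Har}.

\begin{proposition}\label{prop:approx}
For all $\rho,\eta\in(0,1)$ there are integers $m$ and $t_0$, depending only on $\rho$ and $\eta$, with the following property. Let $M\in\M d$ have norm at most $\rho$, and suppose that all line sums of $\phi(M)$ equal $\nu$. Then for every $t\ge t_0$ there is $Y\in\M{dmt}$ such that $N:=M\otimes I_{mt}+Y$ satisfies:
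\begin{enumerate}
\item[(i)] $\phi(Y)=(1-\nu)J/d$ and $\phi(N)=\phi(M)+\phi(Y)$;
\item[(ii)] $\|NN^*-I\|\le\eta$;
\item[(iii)] $\|NK^*-KN^*\|_F^2\ge2(1-\rho^2-\eta)\|K\|_F^2$ for all $K\in\M d\otimes I_{mt}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\nu\le\rho^2$. Let $\zeta>0$ be small in terms of $\rho$ and $\eta$. Choose $L\ge1$ with $\rho^L/(1-\rho)\le\zeta$, and put $m:=2L+3$. Below, ``large $t$'' means large in terms of $\rho$ and $\zeta$ only.

We work on $\mathbb C^d\otimes\mathbb C^t\otimes\mathbb C^m$, so $s=mt$, and we write $M$ also for $M\otimes I_{mt}$. Say that an operator has \emph{degree} $\ell\in\mathbb Z_m$ if it maps $\mathbb C^{dt}\otimes e_k$ into $\mathbb C^{dt}\otimes e_{k+\ell}$ for all $k$. Operators of non-zero degree have trace zero, and the $(i,j)$ blocks of two operators of different degrees are orthogonal.

\smallskip
\emph{A random unitary of degree one.} Let $H_k$, $k\in\mathbb Z_m$, be independent centred Gaussian Hermitian matrices of size $dt$ with covariance $\mathrm{Id}/(dt)$. The function $\vartheta\mapsto\E\tr e^{\ii\vartheta H_k}$ is real and equals $1$ at $0$. For large $t$ it is negative at $5/2$, by Wigner's theorem, since the characteristic function of the semicircle law is negative there. So there is $\vartheta\in(0,5/2)$ for which $W_k:=e^{\ii\vartheta H_k}$ has $\E\Tr W_k=0$. The Poincar\'e inequality then gives $\E|\Tr W_k|^2\le\vartheta^2<7$.

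By unitary invariance, $\E[W_kKW_k^*]=\alpha K+(1-\alpha)\tr(K)I$ for some $\alpha$. Computing the trace of this map, we find $1+\alpha((dt)^2-1)=\E|\Tr W_k|^2$, so $|\alpha|\le6/((dt)^2-1)$. Since $K\le dt\tr(K)I$ for positive $K$,
\begin{equation}\label{eq:twirl}
\E[W_kKW_k^*]\le(1+6/t)\tr(K)\,I\qquad\text{for all }K\ge0 .
\end{equation}
Let $W:=\sum_kW_k\otimes e_{k+1}e_k^*$.

\smallskip
\emph{The M\"obius transformation.} Put $D:=(I-M^*M)^{1/2}$, $D_*:=(I-MM^*)^{1/2}$ and
$$V:=M+D_*W(I+M^*W)^{-1}D=M+\sum_{\ell\ge1}Y_\ell,\qquad Y_\ell:=D_*W(-M^*W)^{\ell-1}D .$$
The matrix $V$ is unitary. Indeed, with $y=(I+M^*W)^{-1}Dx$, the unitary matrix $\big[\begin{smallmatrix}M&D_*\\D&-M^*\end{smallmatrix}\big]$ sends $(x,Wy)$ to $(Vx,y)$, so $\|Vx\|=\|x\|$. The partial sum $Y^{(0)}:=\sum_{\ell\le L}Y_\ell$ satisfies $\|M+Y^{(0)}-V\|\le\zeta$.

The operator $Y_\ell$ has degree $\ell$. For $\ell\le L$, its restriction to $\mathbb C^{dt}\otimes e_k$ involves $\ell$ distinct, hence independent, matrices $W_{k'}$. We have $\tr(DP_jD)=\tr(P_iD_*^2)=(1-\nu)/d$ and $\tr(M^*M)=\nu$. Applying \eqref{eq:twirl} $\ell$ times, we get
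$$\E|(Y_\ell)_{ij}|^2=d^2\,\E\tr(P_iY_\ell P_jY_\ell^*)\le(1+6/t)^\ell(1-\nu)^2\nu^{\ell-1}.$$
By orthogonality, $\E|Y^{(0)}_{ij}|^2\le(1+6/t)^L(1-\nu)$. For large $t$ it follows that $\E|Y^{(0)}_{ij}|\le\mu:=\sqrt{1-\nu}+\zeta$.

\smallskip
\emph{Equalizing the blocks.} The matrix $W$ has slope at most $3\sqrt m$, so $Y^{(0)}$ has slope at most $3L^2\sqrt m$. This bound does not depend on $t$. Apply Lemma \ref{lem:trunc} to $Y^{(0)}$ with $a=\zeta$. For large $t$, some outcome of $Y^{(1)}:=\chi(Y^{(0)})+\E T$ satisfies
$$\|Y^{(1)}-Y^{(0)}\|\le\zeta,\qquad |Y^{(1)}|_\infty\le\sqrt{1-\nu}+4\zeta .$$
Since $\chi$ only rescales blocks, $Y^{(1)}$ is still a sum of operators of degrees $1,\dots,L$. Let
$$Y^{(2)}:=\frac{\sqrt{1-\nu}}{\sqrt{1-\nu}+4\zeta}\,Y^{(1)} .$$
Then $\|M+Y^{(2)}-V\|\le C\zeta$, where $C$ now depends on $\rho$. The matrix $(1-\nu)J/d-\phi(Y^{(2)})$ is non-negative. Its line sums are at most $C\zeta$, because those of $\phi(M+Y^{(2)})=\phi(M)+\phi(Y^{(2)})$ are at least $1-C\zeta$. By Lemma \ref{lem:sign}, it equals $\phi(M')$ for some $M'\in\M d$ with $\|M'\|\le C\sqrt\zeta$.

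Let $\Omega$ be the cyclic shift of $\mathbb C^m$, and set $Y:=Y^{(2)}+M'\otimes I_t\otimes\Omega^{L+1}$. Orthogonality of the different degrees gives (i). Since $\|N-V\|\le C\sqrt\zeta$, (ii) holds for small $\zeta$.

For (iii), we expand
$$\|NK^*-KN^*\|_F^2=2\|NK^*\|_F^2-2\Re\Tr(NK^*NK^*).$$
By (ii), $\|NK^*\|_F^2\ge(1-\eta)\|K\|_F^2$. In the trace, every term that involves $Y$ has degree between $1$ and $2L+2<m$, and so it vanishes. What remains is $\Tr(MK^*MK^*)$, whose modulus is at most $\rho^2\|K\|_F^2$.
\end{proof}

\section{Realizations of bounded block size}\label{sec:main}

We can now prove the dilation theorem. We allow the contraction to be a block matrix itself.

\begin{theorem}\label{thm:dilation}
For every $\rho\in[0,1)$ there is $s_1(\rho)$ with the following property. Let $d\ge2$, $k\ge1$ and $A\in\mathsf B_d$, and suppose that $\phi(M)=\lambda A$ for some $M\in\M{dk}$ with $\|M\|\le\rho$. Then $A_\lambda\in\mathsf U_{d,ks}$ for every $s\ge s_1(\rho)$.
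\end{theorem}

\begin{proof}
We first reduce to $k=1$. Multiply $M$ on both sides by block-diagonal unitaries, so that each diagonal block of $MM^*$ and of $M^*M$ has constant diagonal. This changes neither $\phi(M)$ nor $\|M\|$, and now each of the $dk$ rows and $dk$ columns of $M$ has squared norm $\lambda$. Apply the case $k=1$ in dimension $dk$, and merge the blocks of the resulting unitary into $k\times k$ groups. This gives $A_\lambda\in\mathsf U_{d,ks}$.

So let $k=1$ and $B:=A_\lambda$. Since $\lambda\le\rho^2$, Section \ref{sec:exact} applies with $\beta:=1-\rho^2$. Put $\rho_1:=(1+\rho)/2$ and fix $\rho^2/\rho_1^2<p_0<p_1<1$. Let $\epsilon>0$ satisfy
$$\epsilon\le(1-\rho_1^2)/2,\qquad p_0(1-\epsilon)\rho_1^2\ge\rho^2 .$$
Take $m$ and $t_0$ from Proposition \ref{prop:approx} for $\rho_1$ and $\eta:=\theta\epsilon$. Every sufficiently large integer $q$ can be written as $q=mt+q'$ with $t\ge t_0$, $q'\ge m_0$ and $p:=mt/q\in[p_0,p_1]$.

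The matrix $M_1:=M/\sqrt{p(1-\epsilon)}$ has norm at most $\rho_1$, and $\phi(M_1)=\nu A$ with $\nu=\lambda/(p(1-\epsilon))$. Let $N=M_1\otimes I_{mt}+Y$ be given by Proposition \ref{prop:approx}, let $F\in\U{dq'}$ be given by Lemma \ref{lem:fourier}, and put
$$X:=\sqrt{1-\epsilon}\;(N\oplus F)\in\M{dq}.$$
Then $\|XX^*-(1-\epsilon)I\|\le\theta\epsilon$ and
$$\phi(X)=(1-\epsilon)\big(p\nu A+(1-p\nu)J/d\big)=B-\epsilon J/d .$$
So $X$ is an $\epsilon$-subsolution.

We check transversality, with constants that depend only on $\rho$. Let $c\in\Z$ and $z:=\|\D_{N\oplus F}(c)\|_F$, which bounds both $\|\D_N(c)\|_F$ and $\|\D_F(c)\|_F$. Lemma \ref{lem:fourier} gives $\|c\circ F\|_F\le z/\kappa_0$. By property (i),
$$\|c\circ Y\|_F^2=\frac{(1-\nu)p}{1-p}\,\|c\circ F\|_F^2\le Cz^2 .$$
For $K:=(c\circ M_1)\otimes I_{mt}$ we have $c\circ N=K+c\circ Y$, and hence
$$\|NK^*-KN^*\|_F\le z+2\|N\|\,\|c\circ Y\|_F\le Cz .$$
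Property (iii) now gives $\|K\|_F\le Cz$. Altogether $\|c\circ(N\oplus F)\|_F\le Cz$. Thus $X$ is $\kappa$-transversal for some $\kappa\in(0,1]$ that depends on $\rho$ but not on $\epsilon$.

We may therefore also require $\epsilon\le\epsilon_1(\beta,\kappa)$. By Proposition \ref{prop:exact}, there is an integer $q_0$, depending only on $\rho$, such that $B\in\mathsf U_{d,qr}$ for all $q,r\ge q_0$. By \eqref{eq:convex}, the set $\{s:B\in\mathsf U_{d,s}\}$ is closed under addition. It contains the coprime numbers $q_0^2$ and $(q_0+1)^2$, so it contains every $s\ge q_0^2(q_0+1)^2$.
\end{proof}

Our main theorem follows at once.

\begin{theorem}\label{thm:main}
For every $\lambda\in[0,1/4)$ there is $s_0(\lambda)$ such that, for all $d\ge2$ and $s\ge s_0(\lambda)$, every $B\in\mathsf B_d$ with entries at least $(1-\lambda)/d$ belongs to $\mathsf U_{d,s}$.
\end{theorem}

\begin{proof}
Write $B=A_\lambda$ with $A\in\mathsf B_d$. By Lemma \ref{lem:sign}, there is $M\in\M d$ with $\phi(M)=\lambda A$ and $\|M\|\le2\sqrt\lambda<1$. Take $s_0(\lambda):=s_1(2\sqrt\lambda)$.
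\end{proof}

If $A$ is already generalized unistochastic, any fixed amount of noise can be added at the cost of a bounded factor in the block size.

\begin{corollary}
If $A\in\mathsf U_{d,k}$ and $\lambda<1$, then $A_\lambda\in\mathsf U_{d,ks}$ for all $s\ge s_1(\sqrt\lambda)$.
\end{corollary}

\begin{proof}
Write $A=\phi(U)$ and apply Theorem \ref{thm:dilation} to $M=\sqrt\lambda\,U$.
\end{proof}

We also obtain an exact and quantitative form of the density theorem of \cite{NOS} on the interior of the polytope.

\begin{corollary}\label{cor:min}
There is an absolute constant $C$ such that every $B\in\mathsf B_d$ with positive entries belongs to $\mathsf U_{d,s}$ for all $s\ge C/\min_{i,j}B_{ij}$.
\end{corollary}

\begin{proof}
Define $\lambda$ by $\min_{i,j}B_{ij}=(1-\lambda)/d$, and put $q:=\lceil\lambda s\rceil$ and $r:=s-q$. Then $r\ge Cd-1$, so $r\ge\max(5d,s_0(1/5))$ if $C$ is large. The matrix $sB-rJ/d$ is non-negative with line sums $q$. By the integrality of bipartite flows, its entries can be rounded up or down to give an integer matrix $R\ge0$ with the same line sums. By K\H onig's theorem, $R$ is a sum of $q$ permutation matrices.

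The bistochastic matrix $B':=(sB-R)/r$ has entries at least $1/d-1/r\ge4/(5d)$, so $B'\in\mathsf U_{d,r}$ by Theorem \ref{thm:main}. Since $sB=R+rB'$, the claim follows from \eqref{eq:convex}.
\end{proof}

\section{Sharpness of the threshold}\label{sec:lower}

The obstruction above $1/4$ is a version of the Alon--Boppana bound \cite{Nil} for graphs whose edge weights are matrices.

\begin{theorem}\label{thm:lower}
Let $\lambda\in(1/4,1]$, and let $\ell$ be a positive integer with $2\sqrt\lambda\cos\frac{\pi}{\ell+2}>1$. There is $c>0$ such that, for every sufficiently large $d$, some $A\in\mathsf B_d$ satisfies
$$A_\lambda\notin\mathsf U_{d,s}\qquad\text{for all }\ s\le c\,d^{1/(2\ell+1)} .$$
\end{theorem}

\begin{proof}
Put $k:=\lfloor d^{1/(2\ell+1)}\rfloor$. Take a bipartite graph on $d$ rows and $d$ columns which is maximal subject to having all degrees at most $k$ and no cycle of length at most $2\ell$. Call a vertex \emph{deficient} if its degree is less than $k$. Deficient rows exist if and only if deficient columns do. By maximality, every deficient row is within distance $2\ell-1$ of every deficient column. So each side has at most $2k^{2\ell-1}\le2d/k^2$ deficient vertices.

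Let $\mathcal G$ be the subgraph induced on the other vertices. It has at least $kd(1-4/k^2)$ edges, and each of its balls of radius $\ell$ induces a tree with at most $2k^\ell$ vertices. Divide the biadjacency matrix of the original graph by $k$, and complete it to a matrix $A\in\mathsf B_d$ by adding a non-negative matrix supported on the deficient rows times the deficient columns. Between vertices of $\mathcal G$, the entries of $A$ are $1/k$ on edges and $0$ elsewhere.

Suppose that $A_\lambda=\phi(U)$ with $U\in\U{ds}$ and $s\le\eta k$. We shall reach a contradiction for large $d$, provided $\eta$ is small in terms of $\lambda$ and $\ell$. The theorem then holds with $c=\eta/2$.

The blocks of the Hermitian unitary $\tilde U:=\big[\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\big]$ are indexed by pairs of vertices. For vertices $u,v$ of $\mathcal G$, let $T_{uv}:=\tilde U_{uv}$ if $uv$ is an edge, and $T_{uv}:=0$ otherwise. Then
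\begin{equation}\label{eq:T}
\sum_uT_{vu}T_{uv}\le I_s,\qquad\text{and}\qquad \frac{\lambda s}k\le\|T_{uv}\|_F^2\le\frac sk\le\eta\quad\text{on edges.}
\end{equation}
The compression of $\tilde U-T$ to a ball of radius $\ell$ has Frobenius norm at most $2k^\ell\sqrt{s/d}\le2\sqrt\eta$. Therefore
\begin{equation}\label{eq:ball}
\text{the compression of $T$ to any ball of radius $\ell$ has norm at most }1+2\sqrt\eta .
\end{equation}

On tuples $x=(x_v)_{v\in\mathcal G}$ of Hermitian $s\times s$ matrices, define $\mathcal E(x)_u:=\sum_vT_{uv}x_vT_{vu}$. This map preserves positivity and is self-adjoint for the scalar product $\sum_v\Tr(x_vy_v)$. By \eqref{eq:T}, it does not increase the total trace of a positive tuple. By the Perron--Frobenius theorem for cone-preserving maps, its spectral radius $r$ has a positive semidefinite eigenvector $x$, which we normalize by $\sum_v\Tr x_v=1$. In particular $r\le1$. The Rayleigh quotient of the tuple of identity matrices shows that
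$$r\ge\frac1{2ds}\sum_{u,v}\|T_{uv}\|_F^2\ge\lambda\Big(1-\frac4{k^2}\Big),$$
so $r\ge1/4$ for large $d$.

To a walk $v_0,\dots,v_t$ in $\mathcal G$ attach the matrix $T_{v_tv_{t-1}}\cdots T_{v_1v_0}x_{v_0}^{1/2}$, and call its squared Frobenius norm the \emph{weight} of the walk. The walks of length $t$ have total weight $r^t$. For fixed $p$, those with $v_{p+1}=v_{p-1}$ have total weight at most $\eta$. Indeed, the total weight after $p$ steps is at most $1$, the forced step multiplies each weight by at most $\eta$, and later steps do not increase the total. So the total weight $a_t$ of the non-backtracking walks of length $t\le\ell$ satisfies
$$r^t(1-4^\ell\ell\eta)\le r^t-\ell\eta\le a_t\le r^t .$$

Let $(w_0,\dots,w_\ell)$ be the positive unit eigenvector of the path on $\ell+1$ vertices, so that $\sum_{t=1}^\ell w_{t-1}w_t=\cos\frac\pi{\ell+2}$. For a vertex $v$ of $\mathcal G$, define a block column $\psi^v$ supported on the ball of radius $\ell$ around $v$. Its block at a vertex $u$ at distance $t$ is $w_tr^{-t/2}$ times the matrix attached to the geodesic from $v$ to $u$. Since the ball is a tree,
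\begin{align*}
\sum_v\|\psi^v\|_F^2&=\sum_{t=0}^\ell w_t^2r^{-t}a_t\le1,\\
\sum_v\Tr\big((\psi^v)^*T\psi^v\big)&=2\sum_{t=1}^\ell w_{t-1}w_t\,r^{1/2-t}a_t\ge2\sqrt r\,(1-4^\ell\ell\eta)\cos\frac\pi{\ell+2}.
\end{align*}
Comparing with \eqref{eq:ball}, we obtain
$$2\sqrt{\lambda(1-4/k^2)}\,(1-4^\ell\ell\eta)\cos\frac\pi{\ell+2}\le1+2\sqrt\eta .$$
By the choice of $\ell$, this fails when $\eta$ is small and $k$ is large.
\end{proof}

\begin{remark}
The generalized orthostochastic matrices $\mathsf O_{d,s}:=\phi(\mathcal O(ds))$ satisfy $\mathsf O_{d,s}\subseteq\mathsf U_{d,s}\subseteq\mathsf O_{d,2s}$ \cite[Section 4]{NOS}. They therefore have the same threshold: Theorem \ref{thm:lower} holds for them as stated, and Theorem \ref{thm:main} holds for all even $s\ge2s_0(\lambda)$.
\end{remark}

\begin{remark}
At $\lambda=1/4$, the norm of the matrix from Lemma \ref{lem:sign} need not be bounded away from $1$, and no integer $\ell$ satisfies the hypothesis of Theorem \ref{thm:lower}. We do not know whether the block size stays bounded in this case. We have not tried to optimize $s_0(\lambda)$ or the exponent $1/(2\ell+1)$.
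\end{remark}

\end{document}
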